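# The Fixed-Point Operator for Latent Gaussian Models Can Simulate Any Space-Bounded Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point (FP) update is a fast way to fit the covariance of a variational Gaussian approximation. For Poisson regression with a fixed mean, Sheth & Khardon (2016) proved that the undamped update, started at the prior, approaches the optimum or a cycle of length two. This paper shows that changing any one of three ingredients destroys that picture. One may shrink the initial covariance by a constant factor, use any constant step size below one, or use the logistic likelihood. In each case, on worst-case regression data with offsets, deciding whether the iteration converges is PSPACE-hard. In dimension $d$, stable cycles can have period $2^{\Omega(d)}$ and convergent runs can take $2^{\Omega(d)}$ steps. These results hold although the optimum is unique and locally attracting, and they persist under exact, Newton and natural gradient updates of the mean. We also locate the onset of hardness up to a constant factor. Take a step size $\rho\le 1/2$, start at the prior, and hold the mean at its optimum. Convergence is then guaranteed when all linear predictors have prior variance at most $1/\rho$, and is PSPACE-hard to decide under the bound $C/\rho$, for an absolute constant $C$.

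## 1 INTRODUCTION

Latent Gaussian models combine a Gaussian prior with non-conjugate observations. We consider the regression case

$$w\sim\mathcal N(0,\Sigma),\qquad f_i=b_i+d_i^Tw,\qquad p(\text{data}\mid w)=\prod_{i=1}^n\phi_i(f_i),\tag{1}$$

where $w\in\mathbb R^d$, the $b_i$ are known offsets, and the sites $\phi_i$ are Poisson with log link or logistic. Variational inference selects $\mathcal N(m,V)$ by maximizing the variational lower bound (VLB). For these likelihoods the VLB is strictly concave in $m$ and the Cholesky factor of $V$ (Challis & Barber, 2013), so it has a unique stationary point $(m^*,V^*)$.

The stationarity equation suggests an update $V\leftarrow T(V)$, which is also a natural gradient step of size one. Sheth & Khardon (2016) analyzed it for fixed $m$. If the expected site curvature is non-negative and non-decreasing in the variance, as it is for Poisson sites, their Theorem 1 gives convergence to the optimum or to a cycle of length two. The proof starts at $V_0=\Sigma$, although the statement names no starting point. Arridge et al. (2018) obtained a similar result from the same start. Sheth and Khardon also observed convergence for logistic sites, which violate the monotonicity condition, and found that updating $m$ broke the cycles in their experiments. They asked for more general conditions for convergence.

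Later analyses treat the damped update. Wu & Gardner (2024) cover conjugate models, and Sun et al. (2025) cover a projected mean-field variant. For smooth, strongly log-concave targets, Lai & Chen (2026) prove global convergence with a step size of order the inverse condition number. They show that this step size can require quadratically many iterations in the condition number, and that a step size chosen without regard to conditioning can be locally unstable. The negative results we know of for this iteration are thus short cycles, local instability and polynomial slowdowns.

Two results on gradient descent are closest to ours in method. Meng et al. (2024) construct stable cycles for logistic regression at locally stable step sizes. They use large observations that lie dormant and occasionally kick the iterate, and we borrow this idea. Chatziafratis et al. (2019) encode polynomial-space computations in online gradient descent, using the order in which examples are presented. Here every step uses the whole data set, and the computation takes place in the posterior variances.

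This paper makes three contributions. The first shows that the two-cycle theorem depends on its starting point: from $c\Sigma$, for any rational $0<c<1$, the Poisson FP update can simulate any space-bounded Turing machine. The second establishes such a simulation from the prior itself, for Poisson sites at every step size below one and for logistic sites at every step size up to one. The third is a convergence guarantee, for fixed mean, whose step size condition matches the hardness result up to a constant factor.

## 2 FIXED POINT UPDATES

Let $\gamma(a,v)=e^{a+v/2}$ for Poisson sites. For logistic sites let $\gamma(a,v)=E[\sigma'(a+\sqrt v\,Z)]$, where $\sigma$ is the sigmoid and $Z$ is standard normal. With $v_i=d_i^TVd_i$ and $\gamma_i=\gamma(b_i+d_i^Tm,v_i)$, the FP operator and its version with step size $\rho\in(0,1]$ are

$$T(V)=\Big(\Sigma^{-1}+\sum_i\gamma_id_id_i^T\Big)^{-1},\qquad V_{t+1}^{-1}=(1-\rho)V_t^{-1}+\rho\,T(V_t)^{-1}.\tag{2}$$

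Both likelihoods satisfy $|\partial_v\gamma|\le\gamma/2$. In the logistic case this follows from $\partial_v\gamma=\frac12E\sigma'''$ and $\sigma'''=\sigma'(1-6\sigma')$. We write $s=\max_i d_i^T\Sigma d_i$ for the largest prior variance of a linear predictor.

We allow four rules for the mean:

- **M1:** hold $m$ at $m^*$.
- **M2:** maximize over $m$ before each covariance step.
- **M3:** take one Newton step before each covariance step. With $\rho=1$ this is the FPi algorithm of Sheth and Khardon.
- **M4:** simultaneously take the natural gradient step $V^{-1}m\leftarrow(1-\rho)V^{-1}m+\rho(\nabla_m\mathrm{VLB}+T(V)^{-1}m)$.

Iterations use exact arithmetic, with no line search or stopping rule. A cycle is *stable* if the Jacobian of its return map has spectral radius below one. This refers to the full state, including the off-diagonal entries of $V$ and, under M3 and M4, the mean. A stable cycle attracts a neighborhood and survives small perturbations of the data.

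Our data sets have $\Sigma=I$ and are unions of *groups*. A group consists of all sign patterns of the non-zero entries of one feature vector, with a common offset and label. For $m=0$ and $V=\mathrm{diag}(x)$, let $H_j(x)$ be the $j$th diagonal entry of $T(V)^{-1}$.

**Lemma 1** *For such data $m^*=0$. From $m_0=0$ and diagonal $V_0$, all four rules keep $m=0$ and $V$ diagonal, with*

$$1/x_j^+=(1-\rho)/x_j+\rho H_j(x).\tag{3}$$

*A cycle that is stable for (3) is stable for the full iteration if, for all $j\ne l$, the product along the cycle of*

$$\mu_{jl}=1-\rho-2\rho\,x_jx_l\,\partial_lH_j(x)\tag{4}$$

*has absolute value below one.*

**Proof:** Changing the sign of a coordinate of $w$ permutes the data. Hence the VLB is even in $m$ and is maximized at $m=0$ for every $V$. The same symmetry makes $T(V)$ diagonal when $m=0$ and $V$ is diagonal. This gives (3).

Now linearize at such a state. The operator $T$ is even in $m$, so its derivative in $m$ vanishes. The Hessian of the VLB in $m$ is $-T(V)^{-1}$. Therefore M2 and M3 annihilate a mean perturbation to first order, and M4 multiplies $V^{-1}m$ by $1-\rho$.

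A symmetric perturbation $\Delta$ of $V_{jl}$ changes $v_i$ by $2d_{ij}d_{il}\Delta$. After summing over signs, it changes only the $(j,l)$ and $(l,j)$ entries of $T(V)^{-1}$, each by $2\Delta\sum_i(\partial_v\gamma_i)d_{ij}^2d_{il}^2=2\Delta\,\partial_lH_j$. To first order $V_{jl}=-x_jx_l(V^{-1})_{jl}$, so $(V^{-1})_{jl}$ is multiplied by (4). The Jacobian is block diagonal with these blocks and that of (3). ■

We build $H$ from the following pieces. Let $u(x)$ be affine with non-negative slopes, $r$ of them non-zero. The *unit* with exponent $u$, amplitude $A>0$ and steepness $M$ is the Poisson group with entries $\pm\sqrt{2M\partial_ju}$, count zero, and offset given by $e^b=Ae^{Mu(0)}/(2^{r+1}M)$. Substitution in (2) shows that it

$$\text{adds }\ A\,(\partial_ju)\,e^{Mu(x)}\ \text{ to }H_j(x).\tag{5}$$

Its predictors have prior variance $2M\sum_j\partial_ju$. In particular, any term $Ae^{\lambda x_j}$ with $A,\lambda>0$ can be added to $H_j$.

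## 3 ANALYSIS

We begin with the range of step sizes in which convergence is guaranteed.

**Proposition 1** *Fix $m$, and let $0\prec V_0\preceq\Sigma$ and $\rho\le 2/(2+s)$. For Poisson or logistic sites, (2) converges to the maximizer of the VLB for that $m$.*

**Proof:** Assume $s>0$. Write $-2\,\mathrm{VLB}$, up to a constant, as

$$\Psi(V)=\sum_i\ell_i(v_i)+\mathrm{tr}(\Sigma^{-1}V)-\log\det V,\qquad \ell_i'=\gamma_i.$$

All iterates satisfy $V\preceq\Sigma$. Choose coordinates in which the current $V$ is $I$ and $T(V)^{-1}$ is diagonal, with entries $H_j$. Then $\|d_i\|^2\le s$. The next iterate is $I+\mathrm{diag}(\Delta)$, where $H_j(1+\Delta_j)=1-(1/\rho-1)\Delta_j$.

Let $\psi(t)=\frac2s(e^{st/2}-1)\ge t$. Integrating $\partial_v\gamma\le\gamma/2$ gives $\ell_i(v_i+t)-\ell_i(v_i)\le2\gamma_i(e^{t/2}-1)$ for either sign of $t$. For $t=\sum_jd_{ij}^2\Delta_j$, Jensen's inequality with weights $d_{ij}^2/s$ bounds this by $\gamma_i\sum_jd_{ij}^2\psi(\Delta_j)$. Thus $\Psi$ changes by at most

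$$\sum_j\big[H_j\psi(\Delta_j)-\log(1+\Delta_j)\big].$$

Put $\omega=s\Delta_j/2$. We have $\log(1+\Delta_j)\ge\Delta_j/(1+\Delta_j)$, $\Delta_j\psi(\Delta_j)\ge0$ and $1/\rho-1\ge s/2$. So $1+\Delta_j$ times the $j$th term is at most

$$(1-\omega)\psi(\Delta_j)-\Delta_j=\tfrac2s\big[(1-\omega)e^\omega-1\big],$$

which is negative unless $\omega=0$. Hence $\Psi$ decreases strictly except at a fixed point. The iterates stay in a compact set of positive definite matrices, so every limit point is a fixed point. By concavity in the Cholesky factor, it is the maximizer. ■

The main result concerns three regimes, with $\rho$ and $c$ held constant.

**Regime A:** Poisson sites, $\rho=1$, and $V_0=c\Sigma$ for a rational $0<c<1$.

**Regime B:** Poisson sites or logistic sites, $0<\rho<1$, and $V_0=\Sigma$.

**Regime C:** logistic sites, $\rho=1$, and $V_0=\Sigma$.

**Theorem 1** *Fix a regime and a deterministic Turing machine $\mathcal M$ that never leaves its given tape. There are a constant $\kappa>0$ and a polynomial-time map from initial configurations on $k$ tape squares to rational data sets, with $\Sigma=I$ and $d=\Theta(k)$, such that the following hold under each of M1–M4 with $m_0=0$.*

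1. *The optimum is a stable fixed point.*
2. *If $\mathcal M$ halts after $\tau$ moves, then $V_t\to V^*$, but $\|V_t-V^*\|\ge\kappa$ for some $t\ge\tau$.*
3. *If $\mathcal M$ eventually cycles through $P$ configurations, then $V_t$ approaches a stable cycle of period at least $P$, and $\limsup_t\|V_t-V^*\|\ge\kappa$.*

*In Regimes B and C, $n=O(k)$, each $d_i$ has at most four non-zero entries, and all data values lie in a finite set independent of $k$. In Regime B with $\rho\le1/2$, we also have $s\le C/\rho$, where $C$ depends only on $\mathcal M$.*

**Corollary 1** *In each regime and under each mean rule, deciding whether $V_t\to V^*$ is PSPACE-hard. There are runs that approach stable cycles of period $2^{\Omega(d)}$, and convergent runs with error at least $\kappa$ at a time $2^{\Omega(d)}$. Under M1 with $V_0=\Sigma$ and fixed $\rho\le1/2$, every data set with $s\le1/\rho$ gives convergence, while the question is PSPACE-hard for $s\le C/\rho$, with $C$ absolute.*

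**Proof:** For hardness, take a linear-space machine that halts on true quantified Boolean formulas and loops on false ones. For the exponential bounds, take a binary counter that wraps around or halts on overflow. Finally, $s\le1/\rho$ and $\rho\le1/2$ imply the hypothesis of Proposition 1. ■

The next three subsections prove Theorem 1.

### 3.1 Machines and Boxes

We first rewrite $\mathcal M$ as a block automaton, a standard device (Toffoli & Margolus, 1987). Pad the tape so that $k\ge4$ is even, and index it by $\mathbb Z_k$. A *letter* is a tape symbol, possibly marked with the head and its state. In round $r=0,1,\dots$, a partial rule $R$ is applied to each pair of positions $(i,i+1)$ with $i\equiv r\pmod2$.

On a pair with exactly one head, $R$ is undefined if the head has halted. Otherwise it performs the machine's move if that move keeps the head inside the pair. In all other cases $R$ is the identity. Each move takes one or two rounds. Let $a_r(i)$ be the letter at position $i$ at the start of round $r$.

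Each construction specifies finitely many boxes, that is, products of compact intervals. The map (3) sends each box into a designated successor. We verify the following.

- **(i)** The orbit enters a sequence of boxes that encodes the successive rounds. Boxes encoding different configurations are disjoint.
- **(ii)** After a halt the sequence reaches a *final box*. This box is its own successor whether or not $\mathcal M$ halts, and it lies at distance at least $\kappa$ from the boxes in (i).
- **(iii)** On every box that can recur, the Jacobian of (3) is a strict contraction in weighted maximum norms attached to the boxes. The products of (4) around cycles of boxes have absolute value below one.

These facts imply parts 1–3. The sequence of boxes is eventually periodic, so Banach's theorem gives convergence to a periodic orbit that meets each recurring box. Lemma 1 shows that this orbit is stable. The fixed point in the final box is stationary and therefore equals $V^*$.

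Below, $M$ is a large integer and implied constants do not depend on $k$ or $M$. A unit is *on* if its exponent exceeds a positive constant, and *off* if its exponent is below a negative constant. An off unit contributes $e^{-\Omega(M)}$ to $H$ and its derivatives.

### 3.2 Inhibition: Regime A

By (5), a unit can depend strongly on one variance and weakly on another, yet drive both to nearly zero when it is on. This gives directed inhibition. Two further coordinates act as a clock that the computation can stop.

**Coordinates.** There are *letter cells* $(\ell,i,\alpha)$ with $\ell\in\mathbb Z_2$, and *pair cells* $(i,\alpha,\beta)$, where $i\in\mathbb Z_k$ and $\alpha,\beta$ are letters. There are also a flag $F$, clocks $E$ and $O$, and a starter $S$. The *letter code* of round $r$ is the set of cells $(r\bmod2,i,a_r(i))$. Its *pair code* is the set of cells $(i,a_r(i),a_r(i+1))$ with $i\equiv r\pmod 2$.

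Draw the following arrows.

- A letter cell $(\ell,i,\alpha)$ points to each pair cell covering position $i$ whose first position has parity different from $\ell$, or whose letter at $i$ differs from $\alpha$.
- A pair cell $(i,\alpha,\beta)$ with $R(\alpha,\beta)=(\alpha',\beta')$ points to all letter cells at positions $i,i+1$ except $(\ell,i,\alpha')$ and $(\ell,i+1,\beta')$, where $\ell\equiv i+1$. If it contains a head, it also points to $F$.
- A pair cell on which $R$ is undefined points to all letter cells.

The pair cells missed by the arrows from a letter code form the pair code of that round. A non-halting pair code hits $F$ and misses exactly the next letter code. A halting pair code hits every letter cell and misses $F$.

**Units.** Put $B=1/(1-c)$, $\delta=(1-c)/20$, $\varepsilon=\delta/10$ and $c'=(1+c)/2$. Give $E,O,S$ the base terms

$$H_E=1+e^{x_E},\qquad H_O=1+\varepsilon e^{x_O},\qquad H_S=1+(2/c)e^{x_S}.$$

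All other base terms equal 1. Let $g(x)=1/(1+\varepsilon e^x)$, so $g>0.98$ on $[0,1]$, and let $\eta=(g(c)-g(c'))/3\in(0,0.005)$. Add units of amplitude 1 and steepness $M$ with these exponents:

| Unit | Exponent |
|---|---|
| arrow $i\to j$ from a letter cell | $B(x_i-1)+x_E-\frac12+\eta(1+x_j)$ |
| arrow $i\to j$ from a pair cell | $B(x_i-1)+x_O-g(c)+\eta(1+x_j)$ |
| stop | $B(x_F-1)+x_E-\frac12+\delta x_O$ |
| start, for $j=E$ and each pair cell $j$ outside the code of round 0 | $x_S-\frac{3c}4+\frac c8x_j$ |

There are $O(k^2)$ units. Take $M$ to be a large multiple of $\lceil\log k\rceil$, so that all off units together contribute $e^{-\Omega(M)}$.

**Boxes.** Let $\zeta=M^{-2}$. Call a variance *low* if it lies in $[0,\zeta]$ and *high* if it lies in $[1-\zeta,1]$. A family of cells *carries* a code if the code cells are high and the others are low. In every box $x_S\in[0,c/2]$, and unspecified coordinates range over $[0,1]$.

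- *Odd box of round $r$:* the pair cells carry its code, $x_E$ is low, and $x_O\ge g(c)-\zeta$.
- *Even box of round $r$:* the letter cells carry its code, $x_F$ and $x_O$ are low, and $|x_E-\frac12|\le\zeta$.
- *Stop box:* all letter cells and $x_O$ are low, $x_F$ is high, and $|x_E-\frac12|\le\zeta$.
- *Final box:* $x_E\in[0.25,0.44]$ and $x_O\in[c',g(c')+\eta/2]$.

**Transitions.** Initially every $x_j$ equals $c$. The start units are on, and all other exponents are below $-0.4$. The next state is therefore in the odd box of round 0. From then on $x_S<c/2$, and the start units are off.

In an odd box, the arrows from high pair cells are on and all other units are off. So $x_O$ becomes low, and $x_E^+$ is within $\zeta/4+e^{-\Omega(M)}$ of $\frac12$. A letter cell or flag becomes low if it is hit and high otherwise. The image lies in the next even box, or in the stop box if the machine has halted.

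In an even box, the arrows from high letter cells are on and all other units are off. So $x_E$ becomes low, $x_O^+\ge g(\zeta)-e^{-\Omega(M)}$, and the pair cells acquire their code. The image lies in the odd box of the same round.

In the stop box all arrows are off, and the stop unit has $e^{Mu}=1+O(1/M)$. Hence

$$x_E^+=\frac1{2+\sqrt e}+o(1),\qquad x_O^+=\frac1{1+\varepsilon+\delta}+o(1).$$

Since $(2+\sqrt e)^{-1}\approx0.274$ and $c'<(1+\varepsilon+\delta)^{-1}<g(c')$, the image lies in the final box.

In the final box the first three exponents are at most $-0.06+2\eta$, $-\eta/2$ and $-0.06+\delta$, so all units in the table are off. The map $1/(1+e^x)$ sends $[0.25,0.44]$ into $[0.39,0.438]$. The map $g$ sends $[c',1]$ into $[g(1),g(c')]$, and $g(1)>c'$. Thus the final box is invariant. Comparing $x_E$ in the odd and final boxes gives (i) and (ii) for the odd boxes, with $\kappa=1/5$.

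**Stability.** The stop box does not recur. On any other box, suppose that an on unit touches $j$. Then $H_j\ge e^{\Omega(M)}$ and $\sum_l\partial_lH_j=O(M)H_j$, so row $j$ of the Jacobian has absolute sum $o(1)$. Every other row has absolute sum at most $\frac14+o(1)$.

Around a cycle, the product of (4) equals the product of $-2x_j^+x_l^+\partial_lH_j$. If an on unit touches both $j$ and $l$, this factor is $O(M)x_l^+=o(1)$. Otherwise $\partial_lH_j=o(1)$. This proves (iii).

Finally, round all parameters to $O(M)$ bits, preserving the sign symmetry. Each term (5) and its derivatives change by a factor $1+O(e^{-M})$, which every estimate above tolerates. ■

### 3.3 Rebound: Regimes B and C

From the prior we use a different mechanism. Each cell has a stable resting variance. A kick of one particular size makes the variance rebound above its resting value, while a suitable larger kick does not. A signal is such a rebound, passed from cell to cell.

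We use Poisson units for now and convert them to logistic observations at the end. In Regime B, every implied constant is uniform over $0<\rho\le\rho_1$, where $\rho_1<1$ is fixed. Taking $\rho_1=1/2$ will give the bound on $s$.

**A single cell.** Give a cell the base term $1+h(x)$, and let $q$ satisfy $q=1+h(1/q)$. Rescale its precision and variance as

$$z=\frac{1/x-q}{\rho},\qquad y=\frac{x-1/q}{\rho}=Y(z)=\frac{-z}{q(q+\rho z)}.$$

The function $Y$ is decreasing and convex, with $Y(0)=0$. The update (3) becomes

$$z^+=G(z)+(\text{further unit terms}),\qquad G(z)=(1-\rho)z+1-q+h\Big(\frac1{q+\rho z}\Big).\tag{6}$$

**Lemma 2** *One can choose $h$ and constants $z_p<0<z_a$, $K\ge8z_a$ and $\theta<1$ as follows. We have $G(0)=0$, $G'(z_a)=0$ and $G(z_a)=z_p=\min G$. The $G$-orbits of $G(z_p)$ and $G(z_p)+K$ stay in a compact interval $J\subset[z_p/2,\infty)$ that contains 0 and on which $|G'|\le\theta^2$.*

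**Proof:** *Regime B.* Take $q=2$ and $h=e^{\lambda y}$, with $\lambda=4(1-\rho)(1+\varepsilon)$. Then

$$G(z)=(1-\rho)z-1+e^{-\lambda z/(4+2\rho z)}.$$

This formula extends smoothly to $\rho=0$. It satisfies $G''>0$, $G'<1-\rho$ and $G'(0)=-(1-\rho)\varepsilon$. For $\varepsilon=0$ the minimizer is 0. By the implicit function theorem and compactness, one small $\varepsilon>0$ gives $z_a>0$, $z_p\in(-\frac12,0)$ and $G'(z_p)\ge-\frac12$ for all $\rho\in[0,\rho_1]$.

It follows that $0<G(z_p)\le|z_p|/2$, and that $|G(z)|\le|z|$ for $z\ge z_p$. So the first orbit stays in $[z_p/2,|z_p|/2]$.

On $[z_a,\infty)$ the map $G$ increases to infinity. Define $\chi_0=0$ and $\chi_{i+1}>z_a$ by $G(\chi_{i+1})=\chi_i$. Since $z-G(z)$ is increasing, $\chi_{i+1}-\chi_i\ge z_a-z_p$. Take $K=\chi_8-G(z_p)\ge8z_a$ and $J=[z_p/2,\chi_8]$. The second orbit is $\chi_8,\dots,\chi_1,0$. On $J$ we have $|G'|\le\max\{\frac12,G'(\chi_8)\}<1$. All these quantities are continuous in $\rho\in[0,\rho_1]$, which gives uniformity.

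*Regime C.* Take $h(x)=0.02\,\gamma(0,x/100)+\varepsilon e^x$ with the logistic $\gamma$. The first term comes from two observations $\pm0.1e_j$ with offset zero. It is strictly decreasing and strictly convex, because

$$\gamma(0,v)=\frac1{2\pi}\int_{\mathbb R}\frac{\pi\omega}{\sinh\pi\omega}\,e^{-v\omega^2/2}\,d\omega.$$

This term is at most $0.005$, and its slope is at least $-2.5\cdot10^{-5}$. For $0\le\varepsilon\le0.001$ we thus have $0<h<0.01$ and $|h'|<0.01$ on $[0,1]$.

Put $q=1+h(0)$. The difference $h(1/q)-h(0)$ is negative at $\varepsilon=0$ and positive at $\varepsilon=0.001$. Choose $\varepsilon$ to make it zero. Then $G(0)=0$, and $G(z)\to0$ as $z\to\infty$.

The minimizer $a$ of $h$ lies in $(0,1/q)$. It gives $z_a=1/a-q>0$ and $z_p=h(a)-h(0)\in[-0.01a,0)$. Also $|G'|\le0.01$ throughout. For large $K$, both $G(z_p)$ and $G(G(z_p)+K)$ lie in $[z_p/2,|z_p|/2]$, so $J=[z_p/2,K+1]$ works. ■

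Write $y_p=Y(z_p)>0$. In Regime C the last paragraph also gives

$$z_ay_p\le|z_p|/a\le0.01.\tag{7}$$

**Gates.** Let $L=2\lceil M/\rho\rceil$, and create cells $(\ell,i,\alpha)$ with $\ell\in\mathbb Z_L$. We call $\ell$ the layer. For each $\ell$, each $i\equiv\ell\pmod 2$, and each defined value $R(\alpha,\beta)=(\alpha',\beta')$, create a *gate*. Its *readers* are $(\ell,i,\alpha)$ and $(\ell,i+1,\beta)$. Its *targets* are $(\ell+1,i,\alpha')$ and $(\ell+1,i+1,\beta')$.

The gate is the unit with steepness $M$, amplitude $\rho K$ and exponent

$$u=\sum_{\text{readers}}(y_j-y_p)+\frac{z_a}K\sum_{\text{targets}}y_j.$$

In (6) it adds $Ke^{Mu}$ to each reader and $z_ae^{Mu}$ to each target. Every cell lies in $O(1)$ gates. It lies in at least one, since $R(\alpha,\alpha)$ is always defined.

**Boxes.** A box assigns each cell a label, which specifies an interval for $z$.

| Label | Center | Radius |
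|---|---|---|
| rest | $0$ | $M^{-5}$ |
| primed | $z_a$ | $M^{-3}$ |
| peak | $z_p$ | $M^{-5}$ |
| recovering, stage $0\le i<M$ | $G^i(G(z_p)+K)$ or $G^i(G(z_p))$ | $\max\{M^{-5},\theta^iM^{-3}\}$ |

A gate *fires* if both readers are at peak. Labels evolve as follows. A resting target of a firing gate becomes primed, and other resting cells stay at rest. A primed cell goes to peak. A cell at peak starts recovering, with the first center if it reads a firing gate and the second otherwise. After $M$ stages it rests.

In the *initial box*, the cells $(0,i,a_0(i))$ are at peak and all others rest. Until the machine halts, the peak cells after $2r$ steps are exactly $(r\bmod L,i,a_r(i))$. No cell is at peak after an odd number of steps. Each cell lies in at most one firing gate. Its targets are at rest, because $2L-2>M$.

When a pair has no defined rule, its two positions have no peak cell in the next round. In every later round, a pair containing such an empty position produces two empty positions. Within $k$ rounds all positions are empty, and all cells then come to rest. The all-rest box is the final box. A peak variance differs from a resting variance by at least $\kappa=\rho y_p/2$.

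**The map follows the boxes.** A firing gate has $u=0$ at the center of the box and $u=O(M^{-5})$ throughout it. Any other gate has a reader whose center satisfies $z\ge z_p/2$, and hence $y\le y_p/2$ by convexity. Every center satisfies $y\le y_p$. So at the center

$$u\le-y_p/2+2y_p/8=-y_p/4,$$

and the gate is off throughout the box. Also $G^M(z)=O(\theta^{2M})$ for the two recovery starting points. Each center is therefore mapped to within $e^{-\Omega(M)}$ of the next center.

Let $\varrho_l$ be the current radius of cell $l$. Up to an additive $e^{-\Omega(M)}$, the sum $\sum_l|\partial z_j^+/\partial z_l|\varrho_l$ obeys these bounds throughout the box:

| Cell $j$ | Bound | Next radius |
|---|---|---|
| primed | $O(M^{-6})$, since $G'(z_a)=0$ | $M^{-5}$ |
| at peak, or target of a firing gate | $O(M\cdot M^{-5})$ | $M^{-3}$ |
| any other cell | $(\theta^2+o(1))\varrho_j$ | at least $\theta\varrho_j$ |

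For a large constant $M$, each sum is less than $(1+\theta)/2$ times the next radius. Thus each box maps into the interior of its successor. The map is a contraction in the maximum norms weighted by the radii.

For (4), note that $\partial_lH_j\ge0$. We have $\rho\,\partial_lH_j=O(M)$ if $j$ and $l$ share a firing gate, and $\rho\,\partial_lH_j=e^{-\Omega(M)}$ otherwise. In the latter case $|\mu_{jl}|<1-\rho/2$. The former case occurs at most twice in $2L$ steps. The product over $2L$ steps is therefore at most $O(M^2)(1-\rho/2)^{2L-2}<1$ in absolute value. In the final box no gate fires.

It remains to reach the initial box from $x=(1,\dots,1)$. The units added for this purpose will be off on all boxes, so the preceding estimates are unaffected.

**Loading in Regime B.** Initially $z=-1/\rho$ and $y=1/(2\rho)$. The base terms and gates alone would give first values of $z$ in $[0,e^{C_1M/\rho}]$, for a constant $C_1$. Let $t_0$ be the least integer with $(1-\rho)^{t_0}\le e^{-(C_1+1)M/\rho}$.

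Define $\xi_0=z_a$ and $\xi_{i+1}>z_a$ by $G(\xi_{i+1})=\xi_i$. Then $(i+1)z_a\le\xi_i\le\chi_{i+1}$. From $G(z)\ge(1-\rho)z-1$ we get

$$\chi_{t_0+1}\le(1-\rho)^{-t_0-1}/\rho\le e^{C_2M/\rho}$$

for a constant $C_2$. Add to each cell the term $A_je^{M'(x_j-1)}$, with $M'=3(C_2+1)M/\rho$. Here $A_j=\xi_{t_0}$ for the cells $(0,i,a_0(i))$, and $A_j=\chi_{t_0+1}$ for all others. This term equals $A_j$ at time 0. Afterwards $z\ge z_p>-\frac12$, so $x_j\le\frac23$ and the term is at most $e^{-M/\rho}$.

At time $t_0+1-i$, for $0\le i\le t_0$, compare $z_j$ with $\xi_i$ or $\chi_{i+1}$, respectively. The difference is non-negative by induction, since $G$ increases on $[z_a,\infty)$ and all unit terms are positive. Consequently every gate has $u\le-\Omega(\min\{i+1,1/\rho\})$ at that time. Since $0\le G'\le1-\rho$ on this range, the difference from $z_p$ or $0$ at time $t_0+2$ is at most

$$(1-\rho)^{t_0+1}e^{C_1M/\rho}+\sum_{i\ge0}(1-\rho)^i\,O\big(e^{-\Omega(M(i+1))}+e^{-\Omega(M/\rho)}\big)=e^{-\Omega(M)}.$$

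The state is then in the initial box. Every group has prior variance $O(M/\rho)$, and $M$ was chosen uniformly in $\rho\le\rho_1$. This gives $s\le C/\rho$.

**Loading in Regime C.** For each cell $j=(0,i,a_0(i))$, add a starter coordinate $o$ with base term $1+e^{x_o}$. Add also a unit with amplitude 1, steepness $M$ and exponent $x_o-\frac12+z_ay_j$. The following statements hold up to errors $e^{-\Omega(M)}$.

- At time 0 all gates and starter units are on, since $y=1-1/q>y_p$.
- At time 1 all variances are zero, and all these units are off.
- At time 2 every cell has $z=0$, because $G(\infty)=0$, and $x_o=\frac12$. The starter exponents vanish and the gates are off.
- At time 3 the selected cells have $z=z_a$, the others have $z=0$, and $x_o=1/(2+\sqrt e)$.

From then on $x_o\in[0.25,0.44]$, and by (7) the starter exponents are at most $-0.05+o(1)$. We append this interval to every box. Its map is a contraction into its interior, as in Section 3.2. At time 4 the state is in the initial box.

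**Rational and logistic data.** Only finitely many types of group occur, and each coordinate lies in boundedly many groups. The loading time, the Lipschitz constant of (3) in the maximum norm, and the slack in the inclusions and derivative bounds are all independent of $k$. Hence there is a tolerance, independent of $k$, within which each group's contribution may be perturbed in $C^1$.

We may therefore round to rational values, preserving the sign symmetry. To obtain logistic data, use the classical rare-event limit: replace each Poisson observation by $N$ logistic copies with offset approximately $b-\log N$. Indeed,

$$N\sigma'(f-\log N)=\frac{e^f}{(1+e^f/N)^2},\qquad \sigma'''=\sigma'(1-6\sigma').$$

By dominated convergence, $N\gamma(b-\log N,v)\to e^{b+v/2}$ in $C^1$ on bounded intervals of $v$. A constant $N$ suffices, and copying does not change $s$. This completes the proof of Theorem 1. ■

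### 3.4 Discussion: FP and Gradient Search

The instances are easy optimization problems. In Regimes B and C, restrict the VLB to $m=0$ and diagonal $V$, and use the standard deviations as variables. The resulting function is 1-strongly concave. On $[\frac12,1]^d$, which contains the optimum, its gradient has a Lipschitz constant independent of $k$. Projected gradient ascent therefore reaches accuracy $\epsilon$ in $O(\log(d/\epsilon))$ steps, while FP can need $2^{\Omega(d)}$. The speed advantage that Sheth and Khardon measured can thus be reversed by an exponential factor.

Updating the mean does not help on these instances, because the mean is already optimal at every step. Checking local stability at the optimum does not help either, because every instance passes that check.

## 4 AN EXPLICIT EXAMPLE

The inhibition mechanism is visible in dimension three. Take $\Sigma=I$, $\rho=1$, and the twelve Poisson observations

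$$\pm10e_j\pm5e_{j-1},\qquad j\in\mathbb Z_3,$$

each with count 0 and offset $-31$. Then

$$H_j=1+U_j+U_{j+1}/4,\qquad U_j=400\exp(50x_j+12.5x_{j-1}-31).$$

Let $B_j$ be the box with $x_j\in[0.9,1]$ and the other two variances in $[0,0.01]$. On $B_j$ we have $U_j\ge400e^{14}$, while the other two terms are at most $400e^{-18}$. Thus $H_j$ and $H_{j-1}$ exceed $10^8$, and $H_{j+1}<1+10^{-5}$. So $B_j$ maps into $B_{j+1}$.

The absolute row sums of the Jacobian and the factors $2x_j^+x_l^+\partial_lH_j$ are all below $10^{-3}$. From $m_0=0$ and $V_0=\mathrm{diag}(1,0.01,0.01)$, the iteration therefore approaches a stable cycle of period three under all four mean rules. The hypotheses on the sites in the two-cycle theorem hold here, so its statement needs the starting point used in its proof.

## 5 CONCLUSIONS

The two-cycle theorem does not extend to smaller initial covariances, to damped steps, or to logistic sites. In each case convergence is PSPACE-hard to decide, and periods and convergence times can be exponential. With the mean held at its optimum and $\rho\le1/2$, the change from guaranteed convergence to hardness occurs when $\rho s$ is of constant order.

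These are worst-case results. The constructions use offsets, large constants and, for logistic sites, repeated observations. They do not cover line searches or decreasing step sizes. Two questions remain. One is the best value of $C$. The other is whether the simulation survives a fixed amount of minibatch noise, which would bear on stochastic versions of FP.

## References

Arridge, S., Ito, K., Jin, B., and Zhang, C. Variational Gaussian approximation for Poisson data. *Inverse Problems*, 34(2), 2018. arXiv:1709.05885.

Challis, E. and Barber, D. Gaussian Kullback-Leibler approximate inference. *Journal of Machine Learning Research*, 14:2239–2286, 2013.

Chatziafratis, V., Roughgarden, T., and Wang, J. R. On the computational power of online gradient descent. In *COLT*, 2019. arXiv:1807.01280.

Lai, Z. and Chen, Y. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109, 2026.

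Meng, S. Y., Orvieto, A., Cao, D. Y., and De Sa, C. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

Sheth, R. and Khardon, R. A fixed-point operator for inference in variational Bayesian latent Gaussian models. In *AISTATS*, 2016.

Sun, F., Fatkhullin, I., and He, N. Natural gradient VI: Guarantees for non-conjugate models. In *NeurIPS*, 2025. arXiv:2510.19163.

Toffoli, T. and Margolus, N. *Cellular Automata Machines*. MIT Press, 1987.

Wu, K. and Gardner, J. R. Understanding stochastic natural gradient variational inference. In *ICML*, 2024.
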